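# OPTIMAL CONVERGENCE RATES FOR COMMON RANDOM NUMBERS IN PIECEWISE LINEAR SIMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how small the mean square difference between two simulation runs, at parameter values $h$ apart, can be made by any use of common random numbers. The simulations considered have finitely many inputs and a piecewise linear vector output. The input density depends smoothly on a scalar parameter, and satisfies conditions that hold, for example, for gamma inputs of shape at least one. The best order is at most $h^2$, exactly $h^2\log(1/h)$, or exactly $h^{1+2/\kappa}$, according as a geometric index $\kappa$ is less than, equal to, or greater than 2. This yields the optimal convergence rates of forward and central differences, and decides whether perturbation analysis can have finite variance.

We compute the index for the event epochs of multiclass first-come first-served networks with finitely many customers and fixed routes that revisit no station. With exponential inputs, $\kappa$ is at most one plus the largest number of consecutive stations shared by two routes. Equality holds when the parameter affects, to first order, the order of service on such a stretch. The optimal schemes are shown to exist; we do not bound the cost of implementing them.

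## 1. INTRODUCTION

Common random numbers are the standard device for comparing a stochastic system at two nearby parameter values. They can be used in many ways, and the choice affects the convergence rate of the resulting derivative estimator. In this paper, we find the best rate that any choice can deliver, for a class of terminating discrete-event simulations.

Let $\Lambda$ be a compact interval, and let $X\in\mathbb R^m$ be the output of a simulation that is run under $P_\theta$, $\theta\in\Lambda$. A **scheme** is any family $\{Y(\theta):\theta\in\Lambda\}$, defined on one probability space, in which $Y(\theta)$ has the distribution of $X$ under $P_\theta$. Its quality is measured by $E|Y(\theta+h)-Y(\theta)|^2$.

GLYNN (1989) argued that this quantity is typically of order $h$, because the order of events changes with probability of order $h$ and the output then jumps. He deduced the rates $n^{-1/3}$ and $n^{-2/5}$ for forward and central differences based on $n$ replications. He also described perturbation analysis as resting on a scheme with differentiable paths, for which the order should be $h^2$. These two orders recur in later work, such as GLASSERMAN and YAO (1992), L'ECUYER and PERRON (1994), and DAI (2015). The couplings of ANDERSON (2012) and ANDERSON and MA (2026) for reaction networks are of order $h$.

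Such orders describe a particular scheme. The quantity that belongs to the system itself is

$$v(\theta,\theta')=\inf E|Y(\theta')-Y(\theta)|^2, \tag{1.1}$$

where the infimum is over all schemes. This is the squared Wasserstein distance between the two output distributions. For scalar $X$ it is attained by inversion (see WHITT (1976)). A scheme, however, must usually serve many performance measures at once, and for vector $X$ there is no such formula.

Section 2 finds the order of (1.1) for piecewise linear simulations that satisfy the regularity conditions (2.1). There is a continuum of possible orders between $h$ and $h^2$. The one that occurs is set by the narrowest bottleneck through which probability must pass as $\theta$ varies. Section 3 derives the optimal rates for finite-difference estimators. Section 4 determines which moments, up to the second, an unbiased perturbation analysis estimator can possess.

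Section 5 treats multiclass first-come first-served (FCFS) networks with gamma inputs, finitely many customers, and fixed routes that revisit no station. For these, the exponent can be read from the routes and the shape parameters, provided that $\theta$ affects the relevant order of service. The customary scheme then has a suboptimal exponent, and yet no scheme attains $h^2$ for all event epochs. Section 6 applies the results to stochastic approximation. Proofs appear in the Appendix.

## 2. OPTIMAL COMMON RANDOM NUMBERS

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model and on a fixed point $\theta_0$, but not on increments or sample sizes. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.1 Piecewise Linear Simulations

Let the sample space $\Omega$ be the disjoint union of finitely many closed convex polyhedra $O_w\subseteq[0,\infty)^N$, each with non-empty interior. We call them **cells**. In a point $\omega=(w,x)$, the vector $x$ lists the continuous inputs. The label $w$ records the order of events and any discrete choices, such as routing decisions. Put $\pi_w(\theta)=P_\theta(O_w)$. We assume that:

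(2.1)

i) on each cell, $X$ is an affine function $X_w$ of $x$;

ii) $P_\theta$ has a Lebesgue density $f_\theta(w,x)=q_\theta(w,x)\prod_i x_i^{a_i-1}$, where $a_i\ge1$, and $q$ is continuous and strictly positive on $\Lambda\times O_w$, differentiable in $\theta$, and at most $Ce^{-c|x|}$;

iii) on each cell, $f_\theta$ is within a factor $C$ of a log-concave function of $x$;

iv) each $\pi_w$ is twice continuously differentiable, and $\int_\Omega (f_{\theta'}-f_\theta)^2/f_\theta\le C(\theta'-\theta)^2$ when $|\theta'-\theta|\le c$.

Condition i) holds for any simulation that performs a bounded number of linear operations and comparisons. No continuity between cells is required. Conditions ii)–iv) hold, for example, for independent gamma inputs with shapes $a_i\ge1$ and smooth positive rate parameters.

### 2.2 The Bottleneck Index

For $w\ne w'$, let

$$G(w,w')=\{x\in O_w: X_w(x)\in X_{w'}(O_{w'})\}.$$

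This polyhedron consists of the points at which one can switch from $w$ to $w'$ without altering the output. Define the **order** of a non-empty polyhedron $G\subseteq[0,\infty)^N$ by

$$\operatorname{ord}G=N-\dim G+\sum_{i:\;x_i\equiv0\text{ on }G}(a_i-1),$$

and set $\operatorname{ord}\emptyset=\infty$. For exponential inputs this is the codimension. Put

$$k(w,w')=\max\{1,\ \operatorname{ord}G(w,w'),\ \operatorname{ord}G(w',w)\}.$$

For $1\le k\le\infty$, join two cells whenever $k(w,w')\le k$. The connected components of this graph are the **$k$-components**. They merge as $k$ increases, and there is only one $\infty$-component. The **bottleneck index** is

$$\kappa(\theta)=\min\Big\{k\ge1:\ \frac{d}{d\theta}P_\theta(A)=0\text{ for every $k$-component }A\Big\}. \tag{2.2}$$

It takes finitely many values. Let $\kappa^*$ be its maximum over $\Lambda$. If the $\pi_w$ are analytic, then $\kappa(\theta)=\kappa^*$ for all but finitely many $\theta$.

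### 2.3 The Optimal Order

With the convention $1/\infty=0$, set

$$\psi_k(h)=\begin{cases}h^2,&1\le k<2,\\ h^2\log(e+1/h),&k=2,\\ h^{1+2/k},&2<k\le\infty.\end{cases}$$

Our main result is the following.

(2.3) **THEOREM.** Assume (2.1). Fix $\theta_0\in\Lambda$ and let $\kappa=\kappa(\theta_0)$. Then:

a) $v(\theta_0,\theta)\le C\psi_\kappa(|\theta-\theta_0|)$ for all $\theta$ near $\theta_0$;

b) if $\kappa>1$, then $v(\theta,\theta')\ge c\,\psi_\kappa(|\theta'-\theta|)$ for all $\theta,\theta'$ near $\theta_0$;

c) there is a single scheme for which $E|Y(\theta')-Y(\theta)|^2\le C\psi_{\kappa^*}(|\theta'-\theta|)$ for all $\theta,\theta'\in\Lambda$.

When $\kappa=1$, the order $h^2$ is exact as soon as $E_\theta X$ has a non-zero derivative at $\theta_0$, by Jensen's inequality.

The exponent has a simple explanation. Probability of order $h$ must pass through a bottleneck whose $r$-neighborhood has probability of order $r^\kappa$. It must therefore travel a distance of order $h^{1/\kappa}$, at a cost of $h\cdot h^{2/\kappa}$. When $\kappa=2$, every scale between $h^{1/2}$ and 1 contributes equally, which produces the logarithm. The order $h$ postulated in GLYNN (1989) is unavoidable exactly when $\kappa=\infty$, that is, when probability must move between separated pieces of the support of $X$.

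The two extreme cases have counterparts in optimal transport. Behavior of order $h$ is governed by the directional derivative of the transport cost; see HUNDRIESER et al. (2024). Order $h^2$ follows from a Poincaré inequality; see PEYRE (2018). On the real line, BOBKOV and LEDOUX (2019) study how gaps and zeros of a density affect Wasserstein distances. Our components are close in spirit to the $p$-connectedness of ZHIKOV (1996). To our knowledge, the intermediate orders have not previously been identified for vector simulation outputs.

The scheme in c) is built from the probabilities $\pi_w(\theta)$ and from transports within the cells. These may be expensive to compute, and the constants may grow rapidly with $N$. Theorem 2.3 therefore describes the limits of the method for a fixed model. It does not supply an efficient algorithm.

## 3. FINITE-DIFFERENCE ESTIMATORS

Let $\alpha(\theta)=E_\theta X$, and let $\theta_0$ be interior to $\Lambda$. The forward and central difference estimators of $\alpha'(\theta_0)$ are averages of $n$ i.i.d. copies of

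$$\frac{Y(\theta_0+h)-Y(\theta_0)}{h}\qquad\text{and}\qquad\frac{Y(\theta_0+h)-Y(\theta_0-h)}{2h},$$

respectively. Fix a sufficiently small $h_0>0$. Let $e_1(n)$ and $e_2(n)$ be the infima of their root mean square errors over all $h\in(0,h_0]$ and all schemes.

(3.1) **THEOREM.** Assume (2.1), and let $s\in\{1,2\}$. Suppose that $\alpha$ is three times continuously differentiable and that $\alpha^{(s+1)}(\theta_0)\ne0$. Put $\kappa=\kappa(\theta_0)$. Then, as $n\to\infty$:

a) if $\kappa<2$, $e_s(n)=O(n^{-1/2})$;

b) if $\kappa=2$, $e_s(n)\asymp(n^{-1}\log n)^{1/2}$;

c) if $\kappa>2$, $e_s(n)\asymp n^{-s/(2s+1-2/\kappa)}$.

Thus the classical rates $n^{-1/3}$ and $n^{-2/5}$ are the case $\kappa=\infty$. For every other model covered by the theorem, they can be improved by a power of $n$ without changing the difference formula. When the parameter is a vector, the theorem may be applied to each partial derivative.

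## 4. PERTURBATION ANALYSIS ESTIMATORS

The validity of infinitesimal perturbation analysis (IPA) depends on the scheme. GLYNN (1987) studies the construction of differentiable schemes, and GLASSERMAN (1992) gives one for Markov chains with a special structure. We now ask what is possible when every scheme is allowed.

Call a pair $(Y,V)$ of random vectors **unbiased at $\theta_0$** if $Y$ has the distribution of $X$ under $P_{\theta_0}$, $E|V|<\infty$, and

$$\frac{d}{d\theta}E_\theta g(X)\Big|_{\theta=\theta_0}=E\,\nabla g(Y)\cdot V \tag{4.1}$$

for every continuously differentiable $g$ with bounded gradient. In IPA, $V$ is the sample derivative $Y'(\theta_0)$. The definition also admits schemes whose paths jump, provided that the jumps cancel in the mean.

(4.2) **THEOREM.** Assume (2.1). Let $1\le p\le2$, and let $\theta_0$ be interior to $\Lambda$. Then:

a) a pair that is unbiased at $\theta_0$ and has $E|V|^p<\infty$ exists if and only if $1/p+1/\kappa(\theta_0)>1$;

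b) if $1/p+1/\kappa^*>1$, the scheme of Theorem 2.3 c) can be taken to have absolutely continuous paths, with $E|Y'(\theta)|^p\le C$ for almost every $\theta$. For each $g$, the pair $(Y(\theta),Y'(\theta))$ then satisfies (4.1) at almost every $\theta$.

In particular, $V$ can have finite variance if and only if $\kappa(\theta_0)<2$. By contrast, (2.1) iv) gives the likelihood ratio score a finite variance for every value of the index. GLYNN (1989) observed, for scalar outputs, that the two methods are linked by an integration by parts. Theorem 4.2 measures the integrability that this step costs.

## 5. MULTICLASS QUEUEING NETWORKS

Networks with several customer classes are the classical setting in which IPA fails; see HEIDELBERGER et al. (1988). They have a very large number of cells, but their index turns out to be simple.

Consider an initially empty network of single-server FCFS stations with unlimited waiting room. Each class consists of a fixed positive number of customers. They arrive according to a renewal process and follow a fixed route, which visits no station twice. The run ends when all customers have left.

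All interarrival and service times are independent gamma variables with shape at least one. The shape $a_s$ of a service time depends only on the station $s$. The rate parameters may depend on the class and the station, and are positive, three times continuously differentiable functions of $\theta$. The output $X$ lists the arrival epoch of every customer and its departure epoch from every station on its route.

A **stretch** of two different classes is a maximal sequence $s_1,\dots,s_L$ $(L\ge1)$ of stations that both routes visit consecutively in that order. Its **weight** is $a_{s_1}+\dots+a_{s_L}$. Let $D$ be the largest weight of a stretch, with $D=0$ if there is none. For exponential servers, $D$ is the length of the longest stretch. By the **customary scheme** we mean the one that generates each input by inversion from its own uniform random number.

(5.1) **THEOREM.** The network just described satisfies (2.1). Furthermore:

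a) $\kappa(\theta)\le1+D$ for every $\theta$.

b) Take a stretch of weight $D$ and one customer from each of its two classes. Suppose that the probability that the first enters the stretch before the second has a non-zero derivative at $\theta_0$. Then $\kappa(\theta_0)=1+D$. The customary scheme then has $E|Y(\theta_0+h)-Y(\theta_0)|^2\ge c|h|$ for small $h$.

c) Suppose that $\theta$ is the interarrival rate parameter of a class having a stretch of weight $D$, and that all other rates are fixed. Then the hypothesis of b) holds for all but finitely many $\theta_0\in\Lambda$.

In case c), one coordinate of $\alpha(\theta)$ is proportional to $1/\theta$, so Theorem 3.1 applies. Away from the exceptional points, the optimal orders are as follows.

| $D$ | $v(\theta,\theta+h)$ | Forward difference | Central difference |
|---|---|---|---|
| 1 | $h^2\log(1/h)$ | $(n^{-1}\log n)^{1/2}$ | $(n^{-1}\log n)^{1/2}$ |
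| 2 | $h^{5/3}$ | $n^{-3/7}$ | $n^{-6/13}$ |
| 3 | $h^{3/2}$ | $n^{-2/5}$ | $n^{-4/9}$ |

The exponents depend neither on the number of customers nor on the traffic intensities. They approach the classical ones as the shared stretch lengthens or its shape parameters grow. Theorem 4.2 shows that, under b), an unbiased pair exists with all moments of order less than $1+1/D$, and that none has a finite moment of that order. Thus no change of scheme gives unbiased IPA a finite variance for all the event epochs.

The index does depend on what is recorded. Take two classes with one customer each, one shared station, and exponential inputs, and let $\theta$ be one of the arrival rates. If only the two departure epochs are recorded, the order of service can be reversed where these coincide, and $\kappa=1$. If the arrival epochs are added, they too must coincide, and $\kappa=2$. If the epochs at which service begins are also added, all four events must coincide, and $\kappa=3$. If the identity of the customer served first is recorded, $\kappa=\infty$.

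## 6. STOCHASTIC APPROXIMATION

Bounds on the bias and variance of a derivative estimator carry over to optimization in a standard way; see L'ECUYER and YIN (1998). We record the consequence of Theorem 2.3 c).

Let $g$ be Lipschitz, and put $\alpha_g(\theta)=E_\theta g(X)$. Suppose that $\alpha_g$ is three times continuously differentiable, with $\alpha_g''\ge\lambda>0$. Suppose also that its minimizer $\theta^*$ lies in a closed interval $\Lambda_0$ interior to $\Lambda$, and let $\Pi$ be the projection onto $\Lambda_0$. Starting in $\Lambda_0$, set

$$\theta_{n+1}=\Pi\left(\theta_n-\frac{\Gamma}{n}\,\frac{g(Y_n(\theta_n+h_n))-g(Y_n(\theta_n-h_n))}{2h_n}\right),$$

where the $Y_n$ are independent copies of the scheme in Theorem 2.3 c).

(6.1) **THEOREM.** Assume (2.1) and the conditions above, with $\kappa^*>2$ and $\Gamma\lambda>1$. Let $\delta=1/(5-2/\kappa^*)$ and $h_n=h_1n^{-\delta}$, with $h_1>0$ sufficiently small. Then $E(\theta_n-\theta^*)^2=O(n^{-4\delta})$.

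Whenever $\kappa^*$ is finite, this improves on the root mean square rate $n^{-2/5}$ associated with schemes of order $h$.

## APPENDIX

Write $W_2(\nu,\nu')^2$ for the least mean square distance between random vectors with laws $\nu$ and $\nu'$. We use three published results.

First, if $G=\{x:Bx\le d\}$ is non-empty, then $\operatorname{dist}(x,G)\le C|(Bx-d)^+|$ for all $x$ (HOFFMAN (1952)).

Second, a log-concave law $\nu$ satisfies $\operatorname{var}_\nu\phi\le K\int|\nabla\phi|^2d\nu$, with $K$ at most a universal multiple of $\int|x|^2d\nu$ (BOBKOV (1999)). Multiplying the density by a function bounded away from 0 and $\infty$ changes $K$ by a bounded factor. Theorem 1 of PEYRE (2018) bounds $W_2(\nu,\nu')$ by twice the supremum of $\int\phi\,d(\nu'-\nu)$ over all $C^1$ functions $\phi$ with $\int|\nabla\phi|^2d\nu\le1$. By the Cauchy–Schwarz inequality, it follows that

$$W_2(\nu,\nu')^2\le4K\int\Big(\frac{d\nu'}{d\nu}-1\Big)^2d\nu. \tag{A.1}$$

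Third, suppose that $W_2(\nu_\theta,\nu_{\theta'})\le C|\theta'-\theta|$ on a compact interval, where the $\nu_\theta$ have finite second moments. Then there is a process $\xi(\theta)$ with marginals $\nu_\theta$ and absolutely continuous paths, such that $E|\xi'(\theta)|^2\le C^2$ for almost every $\theta$ (LISINI (2007)).

We begin by building a passage between two cells.

(A.2) **LEMMA.** Assume (2.1), and let $k(w,w')\le k$. There is a random map $\gamma:[-1,1]\to\Omega$ with the following properties.

a) Let $U$ be uniform on $(0,1)$ and independent of $\gamma$. The laws $\beta^-$ of $\gamma(-U)$ and $\beta^+$ of $\gamma(U)$ are carried by $O_w$ and $O_{w'}$, respectively, and $\beta^\pm\le CP_\theta$ for all $\theta$.

b) Put $y=X\circ\gamma$. If $k<\infty$, then $y$ is continuous, and is continuously differentiable away from 0, with $|y'(u)|\le C|u|^{1/k-1}$. If $k=\infty$, then $|y|\le C$ and $y$ is constant on each side of 0.

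**Proof.** If $k=\infty$, let $\gamma$ equal, on each side of 0, a uniform point of a small closed ball interior to the corresponding cell.

Now let $k<\infty$. The polyhedron

$$Q=\{(x,x')\in O_w\times O_{w'}:X_w(x)=X_{w'}(x')\}$$

is non-empty, and its projections are $G=G(w,w')$ and $G(w',w)$. Let $(S,S')$ be uniform on a small closed ball of the affine hull of $Q$, contained in the relative interior of $Q$. (If $Q$ is a point, take that point.) Projections preserve relative interiors. Hence $S$ has a bounded density on the affine hull of $G$, and lies in a compact subset of the relative interior of $G$.

We define $\gamma(-u)$ for $0\le u\le1$, starting from $S$. The other side is defined in the same way from $S'$. Since $X_w(S)=X_{w'}(S')$, the function $y$ will be continuous at 0.

Let $j=N-\dim G$ and $b=\operatorname{ord}G$. If $j=0$, put $\gamma(-u)=(w,S)$. Then $S$ lies in a compact set on which $f_\theta\ge c$, and both claims hold on this side.

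If $j\ge1$, then $1\le b\le k$. Choose interior points $z_1,\dots,z_j$ of $O_w$ which, together with $G$, affinely span $\mathbb R^N$. Let $Z$ be uniform on their convex hull, independently of $(S,S')$. Put

$$\gamma(-u)=\big(w,\ (1-t)S+tZ\big),\qquad t=\tfrac12u^{1/b}.$$

This point lies in $O_w$ by convexity, and $|y'(-u)|\le Cu^{1/b-1}\le Cu^{1/k-1}$.

It remains to check a). Let $\lambda_1,\dots,\lambda_j$ be $t$ times the barycentric coordinates of $Z$. When $u$ is uniform, $t$ has density proportional to $t^{b-1}$. So $\lambda$ has density proportional to $t^{b-j}$ on the set $\{\lambda\ge0:\ t=\sum\lambda_i\le1/2\}$. The map

$$(s,\lambda)\mapsto x=(1-t)s+\sum_i\lambda_iz_i$$

is one-to-one, and its Jacobian is a constant multiple of $(1-t)^{N-j}$. The density of $\beta^-$ at $x$ is therefore at most $Ct^{b-j}$.

If the $i$th coordinate vanishes on $G$, then $x_i=tZ_i\ge ct$. Otherwise it is positive on the relative interior of $G$, and $x_i\ge S_i/2\ge c$. Since $x$ stays in a compact set, (2.1) ii) gives $f_\theta(w,x)\ge ct^{b-j}$. This proves a). ∎

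(A.3) **LEMMA.** Assume (2.1), and suppose that the probability of each $k$-component is constant on $\Lambda$. Then there is a scheme with

$$E|Y(\theta')-Y(\theta)|^2\le C\psi_k(|\theta'-\theta|),\qquad\theta,\theta'\in\Lambda.$$

If $k<\infty$, its paths are absolutely continuous. In that case $E|Y'(\theta)|^p\le C$ almost everywhere, for each $p\in[1,2]$ with $1/p+1/k>1$.

**Proof.** It suffices to work on an interval $I$ of small fixed length. Indeed, $\Lambda$ is a union of finitely many consecutive such intervals. On each new interval we draw the scheme from its conditional law, given the value already obtained at the left endpoint. Minkowski's inequality then combines the bounds.

Choose a spanning tree in each $k$-component, and orient each edge $e$ from a cell $e^-$ to a cell $e^+$. Let $\gamma_e$ and $\beta_e^\pm$ be given by Lemma A.2. Choose $\eta>0$ so small that

$$2\eta\sum_e(\beta_e^-+\beta_e^+)\le\tfrac12P_\theta\qquad\text{for all }\theta.$$

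Let $\theta_1$ be the left endpoint of $I$. Deleting $e$ splits its tree in two. Let $J_e(\theta)$ be the increase, between $\theta_1$ and $\theta$, in the probability of the part containing $e^+$. Because each tree has constant probability,

$$\pi_w(\theta)-\pi_w(\theta_1)=\sum_{e^+=w}J_e(\theta)-\sum_{e^-=w}J_e(\theta). \tag{A.4}$$

The functions $\varepsilon_e=J_e/\eta$ are Lipschitz. We take $I$ so short that $|\varepsilon_e|\le1/2$ on $I$, and that (2.1) iv) applies to any two of its points. Define measures $R_{w,\theta}$ on the cells by

$$P_\theta=\sum_e\eta\big[(1-\varepsilon_e(\theta))\beta_e^-+(1+\varepsilon_e(\theta))\beta_e^+\big]+\sum_wR_{w,\theta}. \tag{A.5}$$

The density $r_\theta$ of $R_{w,\theta}$ lies between $f_\theta/2$ and $f_\theta$. By (A.4), its total mass does not depend on $\theta$. Each term in the first sum has mass $2\eta$. So (A.5) is a mixture with constant weights, and we may select one term at random and use it for all $\theta\in I$. It remains to treat the two kinds of term.

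*A cell term.* We have

$$|r_{\theta'}-r_\theta|\le|f_{\theta'}-f_\theta|+C|\theta'-\theta|f_\theta.$$

Hence $\int(r_{\theta'}-r_\theta)^2/r_\theta\le C(\theta'-\theta)^2$, by (2.1) iv). By (2.1) ii) and iii), the normalized measures $R_{w,\theta}$ have uniformly bounded Poincaré constants. By (A.1), they are Lipschitz in $\theta$ for $W_2$. Take Lisini's process $\xi$, and put $Y(\theta)=X_w(\xi(\theta))$. Then $E|Y'(\theta)|^2\le C$ almost everywhere, which gives all the required bounds.

*An edge term.* Let $U$ be uniform on $[-1,1]$ and independent of $\gamma_e$. With $\varepsilon=\varepsilon_e(\theta)$, put

$$u(\theta)=\begin{cases}(U+\varepsilon)/(1+\varepsilon),&U\ge-\varepsilon,\\ (U+\varepsilon)/(1-\varepsilon),&U<-\varepsilon.\end{cases}$$

This variable has density $(1-\varepsilon)/2$ on $(-1,0)$ and $(1+\varepsilon)/2$ on $(0,1)$. Thus $Y(\theta)=y(u(\theta))$, where $y=X\circ\gamma_e$, has the required law. Also $u$ is 2-Lipschitz in $\varepsilon$, so that

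$$|u(\theta')-u(\theta)|\le\ell:=C|\theta'-\theta|.$$

If $k=\infty$, then $Y(\theta')=Y(\theta)$ unless $|u(\theta)|\le\ell$. The mean square difference is then at most $C\ell$.

If $k<\infty$, then $|Y(\theta')-Y(\theta)|$ is at most $C\ell^{1/k}$ when $|u(\theta)|\le2\ell$, and at most $C\ell|u(\theta)|^{1/k-1}$ otherwise. Therefore

$$E|Y(\theta')-Y(\theta)|^2\le C\ell^{1+2/k}+C\ell^2\int_{2\ell<|u|\le1}|u|^{2/k-2}du\le C\psi_k(|\theta'-\theta|).$$

Moreover,

$$E|y'(u(\theta))|^p\le C\int_0^1u^{p(1/k-1)}du,$$

which is finite when $1/p+1/k>1$. The path $Y$ is continuous, equals $y(0)$ on the closed set $\{u=0\}$, and is locally Lipschitz off that set. By the case $p=1$ and Fubini's theorem, its derivative off that set is almost surely integrable. Hence $Y$ is absolutely continuous, and the chain rule gives the moment bound. ∎

**Proof of Theorem 2.3.** Part c) is Lemma A.3 with $k=\kappa^*$.

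For a), define $\tilde P_\theta$ by multiplying $f_\theta$ by $P_{\theta_0}(A)/P_\theta(A)$ on each $\kappa$-component $A$. This family satisfies (2.1), agrees with $P_\theta$ at $\theta_0$, and gives each $\kappa$-component constant probability. Lemma A.3 applies to it with $k=\kappa$. By (2.2) and Taylor's theorem,

$$|\tilde f_\theta-f_\theta|\le Ch^2f_\theta,\qquad h=|\theta-\theta_0|. \tag{A.6}$$

So $P_\theta$ and $\tilde P_\theta$ have the common part $(1-Ch^2)P_\theta$, and both remainders are at most $2Ch^2P_\theta$. Couple the common parts identically and the remainders arbitrarily. The outputs then differ by at most $Ch^2$ in mean square. The triangle inequality for $W_2$ proves a).

We turn to b). The argument adapts the classical cut-off proof that a set of codimension two has zero capacity.

Consider the graph with edges $k(w,w')<\kappa$. Since $\kappa>1$, its components are the $k$-components for some $k<\kappa$. One of them, say $A$, must have a probability with non-zero derivative at $\theta_0$. Define

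$$\rho(w,x)=\min\big\{\operatorname{dist}(X_w(x),X_{w'}(O_{w'})):\ w'\ne w,\ \operatorname{ord}G(w,w')\ge\kappa\big\},$$

an empty minimum being $\infty$. If $w$ belongs to $A$ and $w'$ does not, then one of $G(w,w')$ and $G(w',w)$ has order at least $\kappa$. Hence

$$|X(\omega)-X(\omega')|\ge\min\{\rho(\omega),\rho(\omega')\},\qquad\omega\in A,\ \omega'\notin A. \tag{A.7}$$

Put $B_r=\{\rho\le5r\}$. We claim that for small $r$, uniformly in $\theta$,

$$P_\theta(B_r)\le Cr^\kappa\ \text{ if }\kappa<\infty,\qquad B_r=\emptyset\ \text{ if }\kappa=\infty. \tag{A.8}$$

Fix a pair $w,w'$ that enters the definition of $\rho$, and write $G=G(w,w')$. If $G$ is empty, the two image polyhedra are disjoint, and so are a positive distance apart.

Otherwise, let $j$ be the codimension of $G$ and $b\ge\kappa$ its order. Suppose that $x\in O_w$ and that $X_w(x)$ is within $5r$ of the polyhedron $X_{w'}(O_{w'})$. Then $x$ violates the linear inequalities defining $G$ by at most $Cr$. Hoffman's bound gives $\operatorname{dist}(x,G)\le Cr$. In particular, the coordinates that vanish on $G$ are at most $Cr$, so that

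$$f_\theta(w,x)\le Cr^{b-j}e^{-c|x|}.$$

Integration over the $Cr$-neighborhood of the affine hull of $G$ gives at most $Cr^b$. This proves (A.8).

Let $K_r=X(A\setminus B_r)$. Choose a smooth $\phi_r:\mathbb R^m\to[0,1]$ with $|\nabla\phi_r|\le1/r$, equal to 1 within distance $r$ of $K_r$ and to 0 at distance $4r$ or more. (Mollify a piecewise linear function of the distance to $K_r$.) By (A.7),

$$\phi_r\equiv I(\omega\in A)\ \text{ on the ball of radius $r$ about }X(\omega),\quad\text{for }\omega\notin B_r. \tag{A.9}$$

In particular $|\phi_r(X)-I(A)|\le I(B_r)$. Write $h=|\theta'-\theta|$. By (2.1) iv) and the Cauchy–Schwarz inequality,

$$|E_{\theta'}\phi_r(X)-E_\theta\phi_r(X)|\ge|P_{\theta'}(A)-P_\theta(A)|-Ch\,P_\theta(B_r)^{1/2}\ge ch. \tag{A.10}$$

The last step holds for all $\theta,\theta'$ near $\theta_0$ and all $r\le r_0$, where $r_0$ is a small constant.

Now take any scheme, and let $\Delta=|Y(\theta')-Y(\theta)|$. After enlarging the probability space, we may write $Y(\theta)=X(\omega)$, where $\omega$ has law $P_\theta$. By (A.9),

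$$|\phi_r(Y(\theta'))-\phi_r(Y(\theta))|\le r^{-1}\Delta\,I(B_r)+I(\Delta>r).$$

Combining this with (A.10), we obtain

$$ch\le r^{-1}E[\Delta;B_r]+r^{-2}E\Delta^2,\qquad r\le r_0. \tag{A.11}$$

If $\kappa=\infty$, the choice $r=r_0$ gives $E\Delta^2\ge ch$. If $1<\kappa<2$, the same choice gives $E\Delta^2\ge ch^2$.

If $2<\kappa<\infty$, take $r=h^{1/\kappa}$ and write $E\Delta^2=t^2h^{1+2/\kappa}$ with $t\ge0$. Then (A.8), (A.11) and the Cauchy–Schwarz inequality give $c\le Ct+t^2$. So $t$ is bounded away from zero.

For $\kappa=2$ we use many scales at once. Let $r_i=2^{-i}r_0$ and

$$H_M=\sum_{i=0}^{M-1}r_i^{-1}I(B_{r_i}).$$

This sum is at most twice its largest term. So, for any finite $\kappa>1$, (A.8) gives

$$EH_M^\kappa\le2^\kappa\sum_{i<M}r_i^{-\kappa}P_\theta(B_{r_i})\le CM. \tag{A.12}$$

Let $M\asymp\log(1/h)$ be the number of indices with $r_i\ge h^{1/2}$. Summing (A.11) over these indices yields

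$$cMh\le C(M\,E\Delta^2)^{1/2}+2h^{-1}E\Delta^2.$$

Writing $E\Delta^2=t^2Mh^2$, we find $c\le Ct+2t^2$. Again $t$ is bounded away from zero, and b) follows. ∎

**Proof of Theorem 3.1.** The bias does not depend on the scheme. By Taylor's theorem, its norm is of exact order $h^s$ for $h\le h_0$. The mean of the numerator is $O(h)$.

If $\kappa\ge2$, then $h^2=o(\psi_\kappa(h))$. Theorem 2.3 then shows that the least variance of the numerator, summed over coordinates, has exact order $\psi_\kappa(h)$. (For central differences, the upper bound uses the triangle inequality through $\theta_0$.) The least mean square error at increment $h$ therefore has exact order

$$h^{2s}+\frac{\psi_\kappa(h)}{nh^2}.$$

For $\kappa>2$, the two terms balance at $h=n^{-1/(2s+1-2/\kappa)}$, which gives c). For $\kappa=2$, the choice $h=n^{-1/(2s)}$ gives the upper bound in b). The lower bound follows by considering $h\ge n^{-1/(4s)}$ and $h<n^{-1/(4s)}$ separately. For $\kappa<2$, the displayed order is still an upper bound, and a) follows. ∎

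**Proof of Theorem 4.2.** Part b) follows from Lemma A.3. Indeed, Fubini's theorem shows that $E_\theta g(X)$ is an indefinite integral of $E\,\nabla g(Y(\theta))\cdot Y'(\theta)$.

For a), note first that $E_\theta g(X)$ is differentiable at $\theta_0$. The difference quotients of $f_\theta/f_{\theta_0}$ converge pointwise and are bounded in $L^2(P_{\theta_0})$, so they converge weakly.

Put $\kappa=\kappa(\theta_0)$, and suppose that $1/p+1/\kappa>1$. By increasing $p$ slightly if necessary, we may assume that $p>1$. Let $Y$ be the scheme that Lemma A.3 provides for the family $\tilde P_\theta$ used above. The quotients

$$V_h=\frac{Y(\theta_0+h)-Y(\theta_0)}{h}$$

are bounded in $L^p$. They therefore converge weakly to some $V\in L^p$ along a sequence $h\to0$. We have

$$\frac{g(Y(\theta_0+h))-g(Y(\theta_0))}{h}=\big(\nabla g(Y(\theta_0))+\zeta_h\big)\cdot V_h,$$

where $\zeta_h$ is bounded and tends to 0 in probability. By Hölder's inequality, the expectation of the right side tends to $E\,\nabla g(Y(\theta_0))\cdot V$. By (A.6), that of the left side tends to the left side of (4.1). So $(Y(\theta_0),V)$ is unbiased.

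Conversely, let $(Y,V)$ be unbiased. There is nothing to prove if $\kappa=1$. If $\kappa>1$, write $Y=X(\omega)$ as before. Set $\theta=\theta_0$ in (A.10), divide by $h$, and let $h\to0$. By (4.1) and (A.9),

$$c\le|E\,\nabla\phi_r(Y)\cdot V|\le r^{-1}E[|V|;B_r],\qquad r\le r_0.$$

This is impossible when $\kappa=\infty$. Otherwise, sum over $r_0,\dots,r_{M-1}$, and apply Hölder's inequality and (A.12). The result is

$$cM\le\|V\|_{\kappa/(\kappa-1)}\,(CM)^{1/\kappa}.$$

Letting $M\to\infty$ shows that $E|V|^{\kappa/(\kappa-1)}=\infty$. ∎

**Proof of Theorem 5.1.** Give each class a private source station, at which its customers wait in order at time 0. The interarrival times are the service times of the source. An **operation** is the service of one customer at one station, sources included. For an operation $o$, let $x_o$ be its duration and $T_o$ its completion epoch. Let $o^-$ and $o^+$ be the previous and next operations of the same customer, when they exist.

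Call a total order $w$ of the $N$ operations **feasible** if:

(F1) the operations of each customer occur in route order, and those of each source occur in customer order;

(F2) for $o,o'$ at the same non-source station, $o$ precedes $o'$ if and only if $o^-$ precedes $o'^-$.

For almost every input, the epochs are distinct and their order is feasible. Conversely, let $w$ be feasible, and let

$$C_w=\{T:0\le T_{w_1}\le\dots\le T_{w_N}\}.$$

Let $\operatorname{pre}(o)$ be the later, in $w$, of $o^-$ and the preceding operation at the station of $o$. Set

$$x_o=T_o-T_{\operatorname{pre}(o)}, \tag{A.13}$$

the last term being 0 if neither operation exists. This is an invertible triangular linear map. For $T$ interior to $C_w$, induction over the events shows that these inputs produce exactly the epochs $T$. We take $O_w$ to be the image of $C_w$. Then $X_w$ maps $O_w$ linearly and bijectively onto $C_w$, and maps $G(w,w')$ onto the face $C_w\cap C_{w'}$.

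Conditions (2.1) i)–iii) are now clear, as is the smoothness of $\pi_w$. If $\lambda_o$ and $\lambda_o'$ are the rates at $\theta$ and $\theta'$, and $a_o$ is the shape, the integral in iv) equals

$$\prod_o\left(\frac{\lambda_o'^2}{\lambda_o(2\lambda_o'-\lambda_o)}\right)^{a_o}-1=O((\theta'-\theta)^2).$$

*Part a).* When $o$ and $o'$ are distinct operations at the same non-source station, say that the pair $(o,o')$ has a **backward link** to $(o^-,o'^-)$. The latter pair then has a **forward link** to $(o,o')$. By (F2), linked pairs are ordered alike. The links partition the pairs of operations of distinct customers into maximal chains

$$(o_0,o_0'),\dots,(o_L,o_L'),\qquad L\ge0.$$

Rank all customers, respecting their order within each class. Call $(o,o')$ an **inversion** of $w$ if $o$ precedes $o'$ but belongs to the customer of higher rank. If one pair of a chain is an inversion, so are all the others. Customers of one class never overtake each other, so no inversion consists of two operations of one class at one station. Consequently, in a chain of inversions, $o_0$ and $o_0'$ are at different stations. If $L\ge1$, the stations of $o_1,\dots,o_L$ form a stretch.

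Suppose that each pair in some chain of inversions is adjacent in $w$. Interchange all these pairs, and call the result $w'$. No other pair changes its order. So (F1) and (F2) still hold, and $w'$ has fewer inversions than $w$.

The face $C_w\cap C_{w'}$ is cut out of $C_w$ by the equations $T_{o_l}=T_{o_l'}$, $0\le l\le L$, and has codimension $L+1$. By (A.13), a duration $x_o$ vanishes on it exactly when $\operatorname{pre}(o)$ and $o$ form one of these pairs. This happens once for each $l\ge1$, and not for $l=0$. The same is true with $w'$ in place of $w$. Writing $s_l$ for the station of $o_l$, we get

$$k(w,w')=L+1+\sum_{l=1}^L(a_{s_l}-1)\le1+D.$$

We claim that such a chain exists whenever $w$ has an inversion. Granting this, every feasible order is joined to the unique order without inversions. There is then only one $(1+D)$-component, which proves a).

To prove the claim, let $i$ be the customer of highest rank that owns the first member of an inversion. The operations of customers of higher rank come after all other operations, and can be ignored. Call an adjacent inversion whose first member belongs to $i$ a **contact**. If $(o,o')$ is any inversion with $o$ belonging to $i$, then the last operation of $i$ before $o'$ begins a contact. So contacts exist. Moreover, the last contact has no forward link, since such a link would lead to a later contact.

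Take the earliest contact that has no forward link, and follow its backward links. Suppose that its chain contains a pair that is not adjacent. Then we reach a contact $(u,u')$, at some station $s$, for which the inversion $(u^-,u'^-)$ is not adjacent.

The operation $u'^-$ precedes $u'$, and hence precedes $u$. Let $z$ be the operation immediately after $u^-$. In the order $w$,

$$u^-<z<u'^-<u<u'.$$

Since $z$ lies between two consecutive operations of $i$, it belongs to a customer of lower rank. So $(u^-,z)$ is a contact. It is earlier than the one we chose, and must therefore have a forward link. This means that $z^+$ takes place at station $s$. By (F2), $u<z^+<u'$, which contradicts the adjacency of $u$ and $u'$. The claim is proved.

*Part b).* Let $(o_0,o_0'),\dots,(o_L,o_L')$ be the chain formed by the two given customers along the given stretch. Suppose that $w$ and $w'$ disagree as to which customer enters first. By (F2), they disagree on all $L+1$ pairs. Hence $T_{o_l}=T_{o_l'}$ on $C_w\cap C_{w'}$ for every $l$, and this face has codimension at least $L+1$.

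For each $l\ge1$, the later of the two operations cannot begin before the earlier one ends. Its duration therefore vanishes on the face. Thus

$$k(w,w')\ge L+1+\sum_{l=1}^L(a_{s_l}-1)=1+D.$$

For every $k<1+D$, the event that the first customer enters first is consequently a union of $k$-components. Its probability has a non-zero derivative, so $\kappa(\theta_0)\ge1+D$.

In the customary scheme, let $F$ be the event that the runs at $\theta_0$ and $\theta_0+h$ disagree as to who enters first. Then $P(F)\ge c|h|$. In both runs, this is settled before either $o_1$ or $o_1'$ begins. So $F$ is independent of the durations $x_{o_1},x_{o_1'}$ in the first run. The difference $T_{o_1}-T_{o_1'}$ has magnitude at least $\min(x_{o_1},x_{o_1'})$ in that run, and on $F$ it has the opposite sign in the other. Hence

$$E|Y(\theta_0+h)-Y(\theta_0)|^2\ge\tfrac12P(F)\,E\min(x_{o_1},x_{o_1'})^2\ge c|h|.$$

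*Part c).* Consider the probability that a given customer of the class with rate $\theta$ enters the stretch before a given customer of the other class. It is analytic on $(0,\infty)$, since $P_\theta$ is an exponential family. It is positive, since some feasible order realizes the event.

It also tends to 0 as $\theta\downarrow0$. Indeed, with probability tending to one, the first arrival of this class exceeds the sum of all the inputs of the other classes, and by then those classes have left. The probability is thus analytic and not constant. Its derivative has finitely many zeros in $\Lambda$. ∎

**Proof of Theorem 6.1.** Given $\theta_n$, the difference quotient has mean $\alpha_g'(\theta_n)+O(h_n^2)$. By Theorem 2.3 c), its second moment is at most $Ch_n^{2/\kappa^*-1}$. Put $d_n=E(\theta_n-\theta^*)^2$. The projection does not increase the distance to $\theta^*$, and $(\theta-\theta^*)\alpha_g'(\theta)\ge\lambda(\theta-\theta^*)^2$. Expanding the square, and applying Young's inequality to the bias term, gives

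$$d_{n+1}\le\Big(1-\frac{\Gamma\lambda}{n}\Big)d_n+\frac{Ch_n^4}{n}+\frac{Ch_n^{2/\kappa^*-1}}{n^2}\le\Big(1-\frac{\Gamma\lambda}{n}\Big)d_n+Cn^{-1-4\delta}.$$

Since $4\delta<1<\Gamma\lambda$, induction yields $d_n\le Cn^{-4\delta}$. ∎
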